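\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
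\DeclareMathOperator{\inte}{int}

\title{Schr\"odinger potentials and convergence of Sinkhorn algorithm\\ for entropy martingale optimal transport in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove existence, uniqueness and sharp regularity of the dual potentials for entropy martingale optimal transport in continuous time. The reference measure is a stochastic volatility model with smooth volatility, bounded above and away from zero. Call prices are prescribed on a compact interval of strikes at finitely many maturities, and lie strictly inside the volatility band of the model. The problem is then feasible exactly when the implied densities belong to $H^1$. The potentials belong to $H^{-1}$ and have exactly two derivatives fewer than the densities. The relative entropy between two optimizers is locally comparable to the squared $H^3$ distance between their call prices. For one maturity we deduce that the martingale Sinkhorn algorithm always converges but, in contrast with discrete time, does not converge exponentially for generic smooth data. A Sobolev gradient version of its marginal update converges exponentially in relative entropy for any number of maturities.
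\end{abstract}

\tableofcontents

\section{Introduction}

The martingale Schr\"odinger bridge was introduced by Henry-Labord\`ere \cite{HL} to calibrate stochastic volatility models. Among the martingale measures that reproduce the market prices of calls, one selects the closest to a reference diffusion in relative entropy. Only the drift of the volatility is changed. In this the method differs from calibration by semimartingale transport, where the diffusion coefficient is controlled; see \cite{GLW,CCLR}. In \cite{HL} the new drift is derived from dual potentials, whose existence as integrable functions is taken for granted, and a Sinkhorn-type algorithm is proposed to compute them.

The rigorous theory has concentrated on the discrete-time version, known as entropy martingale optimal transport (EMOT). Dual attainment is delicate, because the space of semistatic outcomes need not be closed \cite{ALS}. It is proved under various assumptions in \cite{NWZ,NW,CMS}; see also \cite{BBBL} for the relation with classical Schr\"odinger bridges. The authors of \cite{CCRW} start from the continuous-time problem, replace it by one-step problems, and prove exponential convergence of the Sinkhorn algorithm for these. Related algorithms are analysed in \cite{EL,BLS}.

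Our starting point is the work of Kazeykina, Ren and Wang \cite{KRW}. For one-step EMOT with compactly supported marginals in strict convex order, they obtain Lipschitz potentials. They bound the relative entropy between two optimizers by that between their terminal marginals, and they deduce exponential convergence of the Sinkhorn algorithm. We ask what becomes of these three results for the continuous-time problem that motivates them. To our knowledge, none of them has been established there for a continuum of strikes.

All three change, for one reason. A payoff oscillating at frequency $\xi$ affects prices only during the last $\xi^{-2}$ units of time before maturity. The volatility barely moves in that time, so dynamic trading replicates the payoff up to an error of relative size $\xi^{-1}$. Entropy therefore sees the potential only through its $H^{-1}$ norm. We prove a global nonlinear version of this statement. The optimizers are parametrized by potentials in $H^{-1}$, and every such distribution occurs (Theorem~\ref{thm:rep}). Stability holds in both directions, with the $H^1$ distance of the implied densities in place of their relative entropy (Theorem~\ref{thm:stab}). Smooth smiles have potentials that are smooth inside the strike interval (Theorem~\ref{thm:reg}). The Sinkhorn algorithm converges, but generically not at an exponential rate (Theorem~\ref{thm:sink}). Exponential convergence is recovered by making the marginal update in the right norm (Theorem~\ref{thm:exp}).

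The proofs rest on two estimates. First, the Hamilton--Jacobi equation of the problem, familiar from utility indifference pricing \cite{SZ}, has a solution that depends in a locally Lipschitz way on $H^{-1}$ data. We use Picard iteration in time-weighted norms, as in \cite{Kato}. Each iteration loses a derivative in the volatility variable, so we stop after finitely many steps and treat the remainder by the maximum principle. Second, we use Dupire's equation \cite{Dupire} to lift a perturbation of the call prices to a perturbation of the joint law of price and volatility. This recovers the potential from the drift, and replaces the estimate modulo affine functions of \cite{KRW}. The idea of adapting the Sobolev norm of a gradient ascent to a dual transport problem is used in \cite{JL}.

We work with one asset, bounded volatility and a compact interval of strikes. The Heston and SABR models are not covered, and our constants are not explicit.

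Section~\ref{sec:main} gives the setting and the main results. Section~\ref{sec:est} contains the uniform estimates. Section~\ref{sec:stab} proves stability and the representation of the optimizer, and Section~\ref{sec:reg} the regularity of the potentials. The two algorithms are studied in Section~\ref{sec:alg}. The appendix contains the kernel estimates and the classical results that we use.

\section{Main results}\label{sec:main}

In this section we formulate the problem and its dual, and then state the results on the optimizer and on the algorithms.

Fix maturities $0=T_0<T_1<\dots<T_N=T$ and an interval of strikes $I=[K_-,K_+]$ with $K_-<0<K_+$. Let $(X,V)$ be the canonical process on $C([0,T];\R^2)$, and let $H(\cdot\mid\cdot)$ denote relative entropy.

\begin{assumption}[Reference measure]\label{ass}
The measure $R$ is the law of the solution of
\begin{equation}\label{eq:sde}
\mathrm dX_t=\sigma(V_t)\dd W_t,\qquad
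\mathrm dV_t=b(V_t)\dd t+\rho\dd W_t+\sqrt\kappa\dd B_t,\qquad (X_0,V_0)=(0,v_0),
\end{equation}
where $W,B$ are independent Brownian motions, $|\rho|<1$ and $\kappa=1-\rho^2$. The functions $\sigma,b$ are bounded with bounded derivatives of all orders, and
\[
0<\sigma_-:=\inf\sigma<\sigma_+:=\sup\sigma .
\]
\end{assumption}

This assumption is in force throughout. Put $a=\sigma^2$ and
\[
L=\tfrac12a\,\partial_{xx}+\rho\sigma\,\partial_{xv}+\tfrac12\partial_{vv}+b\,\partial_v .
\]
Let $\cM$ be the set of probability measures $Q$ with $H(Q\mid R)<\infty$ under which $X$ is a martingale. For $Q\in\cM$ let $\sC^Q_i(K)=\E_Q(X_{T_i}-K)^+$, for $K\in I$ and $1\le i\le N$. Given call prices $\sC=(\sC_1,\dots,\sC_N)$, the continuous-time EMOT problem is
\begin{equation}\label{eq:emot}
\inf\{H(Q\mid R):\ Q\in\cM,\ \sC^Q=\sC\}.
\end{equation}
The convex set of feasible data is $\cK=\{\sC^Q:Q\in\cM\}$. We call $\sC_i''$ the implied density at $T_i$.

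Let $\sH=H^3(I)^N$. Its dual $\sH'$ is, up to an equivalent norm, the space of $N$-tuples $\theta$ of distributions in $H^{-3}(\R)$ supported in $I$. We call $\theta$ \emph{smooth} if each $\theta_i\in C_c^\infty(\inte I)$. Smooth elements are dense in $\sH'$. One may think of $\theta$ as a portfolio of calls. Its payoffs, or \emph{potentials}, are the distributions $\psi_i\in H^{-1}_\loc(\R)$ defined by
\[
\psi_i''=\theta_i,\qquad \psi_i=0\ \text{ on }(-\infty,K_-).
\]

Under every $Q\in\cM$ the volatility of $X$ lies in $[\sigma_-,\sigma_+]$, as in the uncertain volatility model of \cite{ALP}. The following strict form of this necessary condition plays the role that strict convex order plays in \cite{KRW}.

\begin{definition}[Strictly attainable prices]\label{def:att}
The prices $\sC$ are \emph{strictly attainable} if they are the call prices of a martingale $Y=\int_0^\cdot\varsigma\dd W$, on some filtered space, with two properties. The process $\varsigma$ takes values in a compact subset of $(\sigma_-,\sigma_+)$. On each compact interval, the laws of $Y_t$, $T_1/2\le t\le T$, dominate a common positive multiple of Lebesgue measure. We denote by $\cO$ the set of strictly attainable prices that belong to $\sH$.
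\end{definition}

\begin{remark}[Examples]
A local volatility model whose coefficient is H\"older continuous, with values in a compact subset of $(\sigma_-,\sigma_+)$, has strictly attainable prices. So does the Bass martingale \cite{Bass} $Y_t=\E[f(W_T)\mid W_t]$, if $\E f(W_T)=0$ and $f$ is Lipschitz with $f'$ in such a set. For $N=1$, consider a centred law that has a positive $H^1$ density on $I$ and charges both components of $\R\setminus I$. Outside $I$ it can be replaced by a positive piecewise continuous density, equal to that of $W_T$ near infinity, without changing the mass and first moment of either component. The resulting quantile map $f$ is bi-Lipschitz. Thus the prices of any such law belong to $\cO$ once the band $(\sigma_-,\sigma_+)$ is wide enough.
\end{remark}

The dual problem is described by the functions
\begin{equation}\label{eq:dual}
\Lambda(\theta)=\inf_{Q\in\cM}\bigl\{H(Q\mid R)+\langle\theta,\sC^Q\rangle\bigr\},\qquad
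D_\sC(\theta)=\Lambda(\theta)-\langle\theta,\sC\rangle,
\end{equation}
and by the following equation for a function $u(t,x,v)$, right-continuous in time:
\begin{equation}\label{eq:hjb}
u_t+Lu-\tfrac\kappa2u_v^2=0\ \text{ on }[T_{i-1},T_i),\qquad
u(T_i-)=u(T_i)+\psi_i,\qquad u(T)=0 .
\end{equation}

\begin{theorem}[Representation of the optimizer]\label{thm:rep}
\leavevmode
\begin{enumerate}
\item We have $\cK\subset\sH$. For every $\theta\in\sH'$ the infimum in \eqref{eq:dual} has a unique minimizer $Q_\theta$. It is equivalent to $R$, and solves \eqref{eq:sde} with $b$ replaced by $b-\kappa u_v$. Here $u$ is smooth between maturities and solves \eqref{eq:hjb}, the limits $u(T_i-)$ being taken in the sense of distributions.
\item The set $\cO$ is the interior of $\cK$ in $\sH$, and $\Gamma:\theta\mapsto\sC^{Q_\theta}$ is a homeomorphism from $\sH'$ onto $\cO$.
\item For $\sC\in\cO$, the element $\theta^\star=\Gamma^{-1}\sC$ is the unique maximizer of $D_\sC$, the measure $Q^\star=Q_{\theta^\star}$ is the unique minimizer of \eqref{eq:emot}, and $H(Q^\star\mid R)=D_\sC(\theta^\star)$.
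\end{enumerate}
\end{theorem}

In particular, strictly attainable prices are feasible if and only if their implied densities belong to $H^1(I)$. The next result shows that the choice of spaces is forced by the entropy.

\begin{theorem}[Two-sided stability in relative entropy]\label{thm:stab}
For every $M<\infty$ there are $c,C>0$ such that, if $\|\theta\|_{\sH'},\|\theta'\|_{\sH'}\le M$, then
\begin{align}
c\|\theta-\theta'\|_{\sH'}^2&\le H(Q_\theta\mid Q_{\theta'})\le C\|\theta-\theta'\|_{\sH'}^2,\label{eq:stab}\\
c\|\Gamma\theta-\Gamma\theta'\|_{\sH}^2&\le H(Q_\theta\mid Q_{\theta'})\le C\|\Gamma\theta-\Gamma\theta'\|_{\sH}^2.\label{eq:stab2}
\end{align}
\end{theorem}

\begin{theorem}[Regularity of the potentials]\label{thm:reg}
Let $\sC\in\cO$, and let $\psi_i^\star$ be the potentials of $\theta^\star$. For every $i$, every open interval $J\subset I$ and every real $m\ge-1$,
\[
\psi_i^\star\in H^m_\loc(J)\quad\Longleftrightarrow\quad \sC_i''\in H^{m+2}_\loc(J).
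\]
\end{theorem}

For smooth prices, $\psi_i^\star$ is therefore a smooth function away from the two extreme strikes. If instead $\sC_i''\notin H^{5/4}_\loc(J)$, then $\psi_i^\star$ is not even a measure on $J$. The dual problem then has no solution among locally integrable payoffs, although the optimizer exists and is equivalent to $R$.

We turn to the algorithms. Let $\cA$ be the space of functions on $\R$ whose restriction to $I$ is continuous and which are affine on each component of $\R\setminus I$. Jumps at $K_\pm$ are allowed. For $N=1$ and $\eta\in\cA$ we have $\eta''\in\sH'$.

\begin{definition}[Martingale Sinkhorn iteration]\label{def:sink}
Let $N=1$, $\sC\in\cO$ and $\theta^0=0$. For $n\ge0$ perform two steps.

\smallskip\noindent\textbf{Step 1.} Put $Q^n=Q_{\theta^n}$, and let $\nu^n$ be the law of $X_T$ under $Q^n$.

\smallskip\noindent\textbf{Step 2.} Find $\varphi^n\in\cA$ such that $e^{-\varphi^n}\nu^n$ is a centred probability measure with call prices $\sC$ on $I$. Put $\theta^{n+1}=\theta^n+(\varphi^n)''$.
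\end{definition}

Step 1 imposes the martingale constraint for the current potential, and Step 2 imposes the prices. We identify laws with their densities. On $I$, Step 2 adds $\log(\nu^n/\sC'')$ to the potential, up to an affine function. This is the update of \cite{KRW}.

\begin{theorem}[Convergence of the Sinkhorn iteration]\label{thm:sink}
Let $N=1$.
\begin{enumerate}
\item For every $\sC\in\cO$ the iteration is well defined, and $H(Q^\star\mid Q^n)$ decreases to zero.
\item The set of $\sC\in\cO\cap C^\infty(I)$ for which $H(Q^\star\mid Q^n)=O(\alpha^n)$ for some $\alpha<1$ is meagre in $C^\infty(I)$.
\end{enumerate}
\end{theorem}

Since $\cO\cap C^\infty(I)$ is a nonempty open subset of a Fr\'echet space, exponential convergence fails on a dense subset of it. This holds for every reference model satisfying Assumption~\ref{ass}. Our last result repairs the failure by changing Step 2.

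\begin{theorem}[Exponential convergence in relative entropy]\label{thm:exp}
Let $N\ge1$ and $\sC\in\cO$. Let $\mathsf J:\sH\to\sH'$ be the Riesz isomorphism, and define
\[
\theta^0=0,\qquad \theta^{n+1}=\theta^n+\gamma\,\mathsf J(\Gamma\theta^n-\sC).
\]
There are $\gamma_0,c>0$ such that, for $0<\gamma\le\gamma_0$,
\[
H(Q^\star\mid Q_{\theta^n})\le(1-c\gamma)^n\,H(Q^\star\mid R),\qquad n\ge0 .
\]
Moreover, $\theta^n\to\theta^\star$ in $\sH'$ and $\Gamma\theta^n\to\sC$ in $\sH$ exponentially fast.
\end{theorem}

\section{Uniform estimates}\label{sec:est}

In this section $\theta$ is smooth, and we prove estimates that depend on it only through $\|\theta\|:=\|\theta\|_{\sH'}$. Let $P_\tau$ be the semigroup generated by $L$. Its properties are collected in Lemma~\ref{lem:kernel}, and (F1)--(F5) refer to the classical results listed in the appendix.

\subsection{The Hamilton--Jacobi equation}

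Apply (F1) to $u-\psi_i-u(T_i)$, backwards from the last period. This shows that \eqref{eq:hjb} has a solution which is smooth on each period, with bounded derivatives of all positive orders. On the period $[T_{i-1},T_i)$ we use the time variable $\tau=T_i-t$.

For $f=f(x,v)$, $p\in\{1,2,\infty\}$ and an integer $m\ge0$, set
\[
\|f\|_{p,m}=\max_{j\le m}\ \sup_v\|\partial_v^jf(\cdot,v)\|_{L^p(\R)+L^\infty(\R)} .
\]
We have $\|fg\|_{1,m}\le C\|f\|_{2,m}\|g\|_{2,m}$ and $\|fg\|_{p,m}\le C\|f\|_{\infty,m}\|g\|_{p,m}$. Lemma~\ref{lem:kernel} and Young's inequality give
\begin{equation}\label{eq:smoothing}
\|\partial_x^kP_\tau f\|_{q,m}\le C\tau^{-(k+1/p-1/q)/2}\|f\|_{p,m},\qquad p\le q .
\end{equation}
For a function $y(\tau,x,v)$ on one period and $\gamma\ge0$, put $|y(\tau)|_{p,m}=\max_{k\le m}\tau^{k/2}\|\partial_x^ky(\tau)\|_{p,m}$ and
\[
[y]_{\gamma,m}=\Bigl(\int\tau^{-2\gamma}|y(\tau)|_{2,m}^2\dd\tau\Bigr)^{1/2}
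+\sup_\tau\tau^{1/2-\gamma}|y(\tau)|_{2,m}+\sup_\tau\tau^{3/4-\gamma}|y(\tau)|_{\infty,m}.
\]
The nonlinearity enters through $\cB(y,y')(\tau)=\int_0^\tau P_{\tau-s}\bigl(y(s)y'(s)\bigr)\dd s$.

\begin{lemma}[Bilinear estimate]\label{lem:bil}
We have
\begin{equation}\label{eq:bil}
\tau^{1/4}|\cB(y,y')(\tau)|_{2,m}+\tau^{1/2}|\cB(y,y')(\tau)|_{\infty,m}\le C\tau^\gamma[y]_{0,m}[y']_{\gamma,m}.
\end{equation}
Consequently $[\partial_v\cB(y,y')]_{\gamma+1/5,m}\le C[y]_{0,m+1}[y']_{\gamma,m+1}$.
\end{lemma}

\begin{proof}
Normalize both seminorms to one. By the Cauchy--Schwarz inequality, $\int_0^{\tau/2}\|yy'\|_{1,m}\dd s\le C\tau^\gamma$. We apply \eqref{eq:smoothing} with $p=1$ to this part of the integral. For $\tau/2\le s\le\tau$ we have $|yy'|_{2,m}\le C\tau^{\gamma-5/4}$ and $|yy'|_{\infty,m}\le C\tau^{\gamma-3/2}$. Here we commute $\partial_x$ with the semigroup and use \eqref{eq:smoothing} with $p=q$ and $k=0$. This proves \eqref{eq:bil}. The last claim follows because $1/5<1/4$.
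\end{proof}

We say that a quantity built from $\theta$ is \emph{controlled} in a seminorm if it vanishes at $\theta=0$ and is Lipschitz in $\theta$ on the smooth elements of each ball of $\sH'$. Bounded linear and bilinear maps preserve this property.

\begin{proposition}[Lipschitz dependence on the potentials]\label{prop:hjb}
On every period, $u_v$ is controlled in $[\cdot]_{0,m}$ for all $m$. Put $U=u(T_i)$. Then $U/(1+|x|)$ and all derivatives of $U$ of positive order are controlled in the supremum norm, and
\begin{equation}\label{eq:duhamel}
u=P_\tau(\psi_i+U)-\tfrac\kappa2\cB(u_v,u_v).
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{eq:duhamel} is Duhamel's formula. We argue by backward induction on $i$. Assume the claim on $U$, which is trivial for $i=N$.

\emph{The linear term.} We show that $y^0=\partial_vP_\tau(\psi_i+U)$ is controlled in every $[\cdot]_{0,m}$. By Lemma~\ref{lem:kernel}(3), the term $\partial_vP_\tau U$ and its space derivatives are controlled in the supremum norm. Next, $P_\tau\psi_i-\psi_i=\frac12\int_0^\tau P_s(a\theta_i)\dd s$ decays rapidly in $x$, and its second derivative is $P_\tau\theta_i-\theta_i$. For $j\ge1$, the Fourier transform of $\partial_v^jP_\tau\psi_i$ is therefore $-\xi^{-2}\partial_v^j\chi\,\hat\theta_i$, with $\chi$ as in Lemma~\ref{lem:kernel}(2). Its modulus is at most $C\tau e^{-c\xi^2\tau}|\hat\theta_i|$. A factor $(\sqrt\tau|\xi|)^k$ only changes the constants. With $\langle\xi\rangle^2=1+\xi^2$, we have
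\begin{gather*}
\int_0^T\tau^2e^{-2c\xi^2\tau}\dd\tau\le C\langle\xi\rangle^{-6},\qquad
\tau^2e^{-2c\xi^2\tau}\le C\tau^{-1}\langle\xi\rangle^{-6},\\
\int_\R\tau^2e^{-2c\xi^2\tau}\langle\xi\rangle^6\dd\xi\le C\tau^{-3/2}.
\end{gather*}
By Plancherel's theorem and the Cauchy--Schwarz inequality, these bound the three terms of $[\partial_vP_\tau\psi_i]_{0,m}$ by $C\|\theta_i\|_{H^{-3}}$.

\emph{An approximate solution.} Define
\[
w^{n+1}=-\tfrac\kappa2\cB(y^n,y^n),\qquad y^{n+1}=y^0+\partial_vw^{n+1}.
\]
For $n\ge1$ we have $y^{n+1}-y^n=-\frac\kappa2\partial_v\cB(y^n+y^{n-1},y^n-y^{n-1})$. By Lemma~\ref{lem:bil} and induction, $y^n$ is controlled in $[\cdot]_{0,m}$ and $y^n-y^{n-1}$ in $[\cdot]_{n/5,m}$, for all $m$. Fix $n\ge10$. The remainder $e=u-P_\tau(\psi_i+U)-w^n$ is smooth and bounded, vanishes at $\tau=0$, and solves
\begin{equation}\label{eq:rem}
e_\tau=Le-\kappa y^ne_v-\tfrac\kappa2e_v^2-f,\qquad f=\tfrac\kappa2\bigl((y^n)^2-(y^{n-1})^2\bigr).
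\end{equation}
The source $f$ is controlled in $\sup_\tau\tau^{3/2-n/5}|f(\tau)|_{\infty,m}$ for all $m$.

\emph{The remainder.} The maximum principle gives $|e|\le C\tau^{n/5-1/2}$. Around a point at time $\tau$, rescale a backward parabolic cylinder of radius $r=c\tau^{3/4}$ to unit size, where $c$ is chosen so that $r^2\le\tau/2$. We do not rescale the values of $e$. The coefficient $y^n$ becomes $ry^n$, which is bounded together with its rescaled space derivatives. The quadratic term keeps its form, and $f$ becomes $r^2f$.

By (F2), the rescaled gradient is bounded on a smaller cylinder. There \eqref{eq:rem} is a linear equation with bounded coefficients. Applying (F3) to it, and then successively to its space derivatives, gives for every space derivative $\partial^\alpha$
\[
|\partial^\alpha e|\le C\tau^{n/5-1/2-3|\alpha|/4}.
\]
Let primes refer to a second element $\theta'$. The difference $d=e-e'$ solves
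\[
d_\tau=Ld-\kappa\bigl(y^n+\tfrac12(e_v+e_v')\bigr)d_v-\kappa(y^n-y'^n)e_v'-(f-f').
\]
The last two terms and their rescaled space derivatives are at most $C\tau^{n/5-2}\|\theta-\theta'\|$. The maximum principle and (F3) yield
\[
|\partial^\alpha d|\le C\tau^{n/5-1-3|\alpha|/4}\|\theta-\theta'\|.
\]
Given $m$, choose $n$ so that this exponent is nonnegative for $|\alpha|\le2m+1$. Then $e_v$, and hence $u_v=y^n+e_v$, is controlled in $[\cdot]_{0,m}$.

\emph{Passage to the previous period.} Evaluate \eqref{eq:duhamel} at $\tau=T_i-T_{i-1}$. The last term is controlled with all its space derivatives by \eqref{eq:bil}. Lemma~\ref{lem:kernel}(3) applies to $P_\tau U$, and to $P_\tau\psi_i(x,v)=\langle\theta_i,\E(x+X^v_\tau-\cdot)^+\rangle$. This proves the claim on $u(T_{i-1})$.
\end{proof}

\subsection{Bounds on the joint density}

Set $\beta=-\kappa u_v$. For smooth $\theta$ we define $Q_\theta$ as the law of \eqref{eq:sde} with $b$ replaced by $b+\beta$. It will be identified with the minimizer in Section~\ref{sec:stab}. Note that $Q_0=R$.

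\begin{proposition}[Density bounds]\label{prop:dens}
Let $\|\theta\|\le M$, and let $p(t,\cdot)$ be the density of $(X_t,V_t)$ under $Q_\theta$. For $T_1/2\le t\le T$ and every compact $E\subset\R^2$,
\[
p(t,x,v)\le\frac{C}{(1+x^2)(1+v^2)},\qquad \inf_Ep(t,\cdot)\ge c_E>0 .
\]
The constants depend on $\theta$ only through $M$, and do not depend on $t$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:hjb}, $|\beta|+|\beta_v|\le C\tau^{-3/4}$ on each period. In particular $\beta$ is uniformly bounded up to time $T_1/2$, and (F4) gives two-sided Gaussian bounds for $p(T_1/2,\cdot)$. The Fokker--Planck equation reads
\[
p_t=\tfrac12ap_{xx}+\rho\sigma p_{xv}+\tfrac12p_{vv}+\rho\sigma'p_x-(b+\beta)p_v-(b'+\beta_v)p .
\]
Since $\tau^{-3/4}$ is integrable, the Feynman--Kac formula shows that $p(t,z)$ lies between two constant multiples of $\E\,p(T_1/2,z+\Delta_z)$. Here $\Delta_z$ is the sum of a uniformly bounded drift term and a stochastic integral with bounded integrand. Its moments are bounded uniformly in $z,t,\theta$. The lower bound follows from Markov's inequality. The upper bound follows from $\omega(z)\le4\omega(z+\Delta_z)\omega(\Delta_z)$, where $\omega(x,v)=(1+x^2)(1+v^2)$.
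\end{proof}

Propositions~\ref{prop:hjb} and~\ref{prop:dens} imply that, for $\theta,\theta',\theta''$ in a ball,
\begin{equation}\label{eq:drift}
\E_{Q_{\theta''}}\int_0^T|\beta-\beta'|^2(t,X_t,V_t)\dd t\le C\|\theta-\theta'\|^2 .
\end{equation}
Indeed, we use the supremum bound before $T_1/2$, and the first term of $[\beta-\beta']_{0,0}$ afterwards.

\section{Stability and existence of the optimizer}\label{sec:stab}

In this section we prove Theorems~\ref{thm:rep} and~\ref{thm:stab}. We use two standard consequences of Girsanov's theorem \cite{Leonard,Lehec}. Under $Q\in\cM$, the process $V$ has an additional drift $\beta^Q$, and for $Q\ll Q'$ in $\cM$,
\begin{equation}\label{eq:gir}
H(Q\mid Q')=\frac1{2\kappa}\E_Q\int_0^T|\beta^Q-\beta^{Q'}|^2\dd t .
\end{equation}
Conversely, if a square-integrable progressive drift is added to $V$ in \eqref{eq:sde}, on any filtered space, then the law of the solution belongs to $\cM$.

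\subsection{The stability estimate}

The upper bound in \eqref{eq:stab} is contained in \eqref{eq:drift}. For the lower bound we first extend a perturbation of the call prices to all times.

\begin{lemma}[Extension in time]\label{lem:ext}
For $f\in\sH$ there is a function $F(t,x)$, supported in a fixed compact subset of $(T_1/2,T]\times\R$, such that $F(T_i,\cdot)=f_i$ on $I$ and
\[
\sum_{2l+k\le4}\|\partial_t^l\partial_x^kF\|_{L^2}+\|F_t\|_\infty+\|F_{xx}\|_\infty\le C\|f\|_\sH .
\]
The functions $F_t,F_{xx}$ are continuous, and $F$ can be chosen smooth if $f$ is smooth.
\end{lemma}

\begin{proof}
Extend $f_i$ to $H^3(\R)$ with comparable norm. Take $\zeta\in C_c^\infty(\R)$ equal to one on $I$, and $\omega\in C_c^\infty(\R)$ with small support and $\omega(0)=1$. Let $F$ be $\zeta$ times the function with Fourier transform $\sum_i\omega\bigl((t-T_i)\langle\xi\rangle^2\bigr)\hat f_i(\xi)$. Plancherel's theorem gives the $L^2$ bounds. It also shows that $F_t$ and $F_{xx}$ are bounded and continuous in time with values in $H^1(\R)$.
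\end{proof}

\begin{proposition}\label{prop:stab}
The estimate \eqref{eq:stab} holds for smooth $\theta,\theta'$.
\end{proposition}

\begin{proof}
It remains to prove the lower bound. Put $h=u-u'$ and $\bar\beta=(\beta+\beta')/2$. Between maturities, $h_t+Lh+\bar\beta h_v=0$.

\emph{A perturbation of the joint law.} Since $a$ is not constant, there are $\phi_0,\phi_1\in C_c^\infty(\R)$ with
\[
\int\phi_0=1,\qquad\int a\phi_0=0,\qquad\int\phi_1=0,\qquad\int a\phi_1=2 .
\]
For smooth $f\in\sH$, take $F$ from Lemma~\ref{lem:ext} and set
\[
\pi(t,x,v)=F_{xx}(t,x)\phi_0(v)+F_t(t,x)\phi_1(v).
\]
Then $\int\pi\dd v=F_{xx}$ and $\frac12\int a\pi\dd v=F_t$, which is Dupire's relation. Hence $\int(\pi_t-L^*\pi)\dd v=0$. It follows that $\pi_t-L^*\pi=\partial_vG$, where $G$ and $\pi$ are supported in a fixed compact set $E\subset(T_1/2,T]\times\R^2$. By Lemma~\ref{lem:ext},
\[
\|G\|_{L^2}+\|\pi\|_\infty\le C\|f\|_\sH .
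\]

\emph{Recovery of the potentials.} Integrate the time derivative of $\iint h\pi\dd x\dd v$ over each period and add the results. The jump conditions in \eqref{eq:hjb} give
\[
\langle\theta-\theta',f\rangle=\sum_i\int(\psi_i-\psi_i')F_{xx}(T_i,\cdot)\dd x
=-\int_Eh_v\,(G+\bar\beta\pi),
\]
where $\psi_i'$ denotes the potential of $\theta'$. Proposition~\ref{prop:hjb} bounds $\bar\beta$ in $L^2(E)$. Therefore $\|\theta-\theta'\|\le C\|h_v\|_{L^2(E)}$. By \eqref{eq:gir} and the lower bound of Proposition~\ref{prop:dens}, $\|h_v\|_{L^2(E)}^2\le CH(Q_\theta\mid Q_{\theta'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(1) and Theorem~\ref{thm:stab}]
\emph{Smooth potentials.} For smooth $\theta$, It\^o's formula gives the exponential representation
\[
\log\frac{\mathrm dQ_\theta}{\mathrm dR}=u(0,0,v_0)-\sum_i\psi_i(X_{T_i})+\int_0^T\Bigl(u_x+\frac\rho\sigma u_v\Bigr)\dd X_t .
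\]
The integrand is bounded, so the integral has mean zero under every $Q\in\cM$. Thus $\Lambda(\theta)=u(0,0,v_0)$ and
\begin{equation}\label{eq:pyth}
H(Q\mid R)+\langle\theta,\sC^Q\rangle=\Lambda(\theta)+H(Q\mid Q_\theta),\qquad Q\in\cM .
\end{equation}
Subtract the same identity for $R$. For smooth $\theta$ with $\|\theta\|\le1$ we obtain
\[
\langle\theta,\sC^R-\sC^Q\rangle\le H(Q\mid R)+H(R\mid Q_\theta)\le H(Q\mid R)+C .
\]
Since $\sC^R$ is smooth, $\sC^Q\in\sH$. The identity \eqref{eq:pyth} also gives
\begin{equation}\label{eq:breg}
H(Q_\theta\mid Q_{\theta'})=\Lambda(\theta)+\langle\theta'-\theta,\Gamma\theta\rangle-\Lambda(\theta').
\end{equation}
Hence, for smooth $\vartheta$,
\[
\langle\vartheta,\Gamma\theta-\Gamma\theta'\rangle
=H(Q_\theta\mid Q_{\theta'+\vartheta})-H(Q_\theta\mid Q_{\theta'})-H(Q_{\theta'}\mid Q_{\theta'+\vartheta}).
\]
Take $\|\vartheta\|=\|\theta-\theta'\|$ and use Proposition~\ref{prop:stab}. This shows that $\Gamma$ is Lipschitz on bounded sets of smooth elements. By \eqref{eq:breg}, so is $\Lambda$.

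\emph{General potentials.} Let $\theta\in\sH'$, and let $\theta^j\to\theta$ be smooth. By Proposition~\ref{prop:hjb} and \eqref{eq:bil}, the solutions $u^j$ converge with all derivatives, locally uniformly on each $[T_{i-1},T_i)\times\R^2$. The limit $u$ satisfies the equation and all conclusions of Proposition~\ref{prop:hjb}. Since $\|\cB(u_v,u_v)(\tau)\|_{1,0}\to0$ as $\tau\to0$, it satisfies the jump conditions in the sense of distributions.

By Pinsker's inequality, $Q_{\theta^j}$ converges in total variation to a measure $Q_\theta$. The drifts converge in $L^1([0,T];L^\infty)$, so $Q_\theta$ solves \eqref{eq:sde} with drift $b-\kappa u_v$. By lower semicontinuity, $H(Q_\theta\mid R)$ and $H(R\mid Q_\theta)$ are finite. Thus $Q_\theta\in\cM$ and $Q_\theta\sim R$. Proposition~\ref{prop:dens} passes to the limit, and with it \eqref{eq:drift}. Second moments of $X$ are uniformly bounded, so $\Gamma\theta^j\to\sC^{Q_\theta}$.

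Now let $j\to\infty$ in \eqref{eq:pyth}. Lower semicontinuity gives
\[
H(Q\mid R)+\langle\theta,\sC^Q\rangle\ge\lim_j\Lambda(\theta^j)+H(Q\mid Q_\theta).
\]
By \eqref{eq:drift} and \eqref{eq:gir}, equality holds if $Q=Q_{\theta'}$ for some $\theta'\in\sH'$. Therefore $\Lambda(\theta)=\lim_j\Lambda(\theta^j)$, the measure $Q_\theta$ is the unique minimizer, and \eqref{eq:breg} holds on $\sH'$. The right side of \eqref{eq:breg} is continuous, so \eqref{eq:stab} extends to $\sH'$. Finally,
\begin{equation}\label{eq:sym}
H(Q_\theta\mid Q_{\theta'})+H(Q_{\theta'}\mid Q_\theta)=\langle\theta'-\theta,\Gamma\theta-\Gamma\theta'\rangle .
\end{equation}
Together with \eqref{eq:stab}, this shows that $\Gamma$ is bi-Lipschitz on bounded sets, and \eqref{eq:stab2} follows.
\end{proof}

\subsection{Dual attainment}

We next determine the range of $\Gamma$. The identity \eqref{eq:breg} can be written as
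\begin{equation}\label{eq:D}
D_\sC(\theta')=D_\sC(\theta)+\langle\theta'-\theta,\Gamma\theta-\sC\rangle-H(Q_\theta\mid Q_{\theta'}).
\end{equation}
Thus $D_\sC$ is concave and differentiable, with gradient $\Gamma\theta-\sC$. Also $D_\sC(0)=0$.

\begin{proposition}[Coercivity]\label{prop:coer}
The map $\Gamma$ is a homeomorphism from $\sH'$ onto $\inte\cK$. For $\sC\in\inte\cK$, the set $\{D_\sC\ge0\}$ is bounded.
\end{proposition}

\begin{proof}
We know that $\Gamma$ is continuous and injective. Fix $\theta$ and $0<r\le1$. If $\|\sC-\Gamma\theta\|_\sH<cr$, then \eqref{eq:D} and \eqref{eq:stab} give $D_\sC<D_\sC(\theta)$ on the sphere of radius $r$ about $\theta$. By weak compactness, $D_\sC$ has a maximizer $\theta'$ in the open ball, and $\Gamma\theta'=\sC$. So $\Gamma$ is an open map, and its range lies in $\inte\cK$.

Let $\sC\in\inte\cK$ and $f\in\sH$. Choose $s>0$ and $Q\in\cM$ with $\sC^Q=\sC+sf$. If $D_\sC(\theta)\ge0$, then $0\le H(Q\mid R)+s\langle\theta,f\rangle$. By the uniform boundedness principle, $\{D_\sC\ge0\}$ is bounded. Hence $D_\sC$ has a maximizer, and $\sC$ is in the range of $\Gamma$.
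\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(2) and (3)]
Part (3) follows from parts (1) and (2) and from \eqref{eq:D}. It remains to prove that $\cO=\inte\cK$. The set $\cO$ is convex, since two martingales can be mixed at time zero. It contains the prices of $\sigma_*W$ for $\sigma_*\in(\sigma_-,\sigma_+)$. We show that $\cO$ is open and has the same closure as $\cK$. This suffices, because a convex set with nonempty interior has the same interior as its closure.

\emph{Openness.} Let $Y$ be as in Definition~\ref{def:att}, with marginals $q_t$, and put $\bar a(t,y)=\E[\varsigma_t^2\mid Y_t=y]$. For $f\in\sH$, take $F$ from Lemma~\ref{lem:ext} and define
\[
\tilde q_t=q_t+F_{xx}\dd x,\qquad \tilde a\,\tilde q_t=\bar a\,q_t+2F_t\dd x .
\]
On the support of $F$, the measure $q_t$ dominates a fixed multiple of Lebesgue measure. For small $f$, the $\tilde q_t$ are therefore probability measures with the required lower bound, and $\tilde a$ takes values in a compact subset of $(\sigma_-^2,\sigma_+^2)$. Moreover, $\partial_t\tilde q=\frac12\partial_{xx}(\tilde a\tilde q)$. By (F5) there is a martingale with variance rate $\tilde a$ and marginals $\tilde q_t$. Its call prices are $\sC+f$.

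\emph{The inclusion $\cK\subset\overline\cO$.} Let $Q\in\cM$. Part (1) holds for every interval of strikes, so the call functions of $Q$ belong to $H^3_\loc(\R)$. Let $W'$ be an independent Brownian motion. The volatility of $\sqrt{1-\eps}\,X+\sqrt\eps\,\sigma_*W'$ lies in a compact subset of $(\sigma_-,\sigma_+)$. Its call functions are obtained by dilation and Gaussian convolution, and converge to $\sC^Q$ in $\sH$ as $\eps\to0$. Mixing this martingale with $\sigma_*W'$, with weight $\eps$, supplies the lower bound on the marginals.

\emph{The inclusion $\cO\subset\overline\cK$.} Let $\sC\in\cO$ be generated by $Y$. Take $r>1$ close to one and $\delta>0$ small. Let $\Xi_1,\dots,\Xi_N$ be independent of each other and of $Y$, each with the law of $X_\delta$ under $R$. Let $\sC^{r,\delta}_i$ be the call function of $rY_{T_i}+\Xi_1+\dots+\Xi_i$. We first show that $\sC^{r,\delta}\in\overline\cK$.

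Compress each period affinely onto $A_i=[T_{i-1},T_i-\delta]$, and fill the gaps with independent Brownian increments. This gives a Brownian motion $W$ and a process $\tilde\varsigma$ such that $\sum_{j\le i}\int_{A_j}\tilde\varsigma\dd W=rY_{T_i}$. The values of $\tilde\varsigma$ still lie in a compact subset of $(\sigma_-,\sigma_+)$. Hence $\tilde\varsigma=\sigma(\hat v)$ for a bounded progressive process $\hat v$. Let $\hat v^n$ equal $v_0$ during the last $n^{-1/2}$ units of time of each $A_i$, and $\hat v$ otherwise. With an independent $B$, let $(X^n,V^n)$ solve \eqref{eq:sde}, with the drift $b(V^n)$ replaced by $n(\hat v^n-V^n)$ on the intervals $A_i$. Its law belongs to $\cM$.

Solving the linear equation on $A_i$ shows that $V^n\to\hat v$ in $L^2(\mathrm dt\otimes\mathbb P)$ there, and that $V^n_{T_i-\delta}\to v_0$ in $L^2$. The increments of $X^n$ over the gaps then converge in $L^2$ to variables $\Xi_i$ as above. Consequently,
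\[
(X^n_{T_i-\delta},V^n_{T_i-\delta})\longrightarrow(rY_{T_i}+\Xi_1+\dots+\Xi_{i-1},v_0)\quad\text{in }L^2 .
\]
Condition at time $T_i-\delta$ and use Lemma~\ref{lem:kernel}(3). The call prices of $X^n$ converge to $\sC^{r,\delta}$ in $C^3(I)$, which proves the claim.

Now let $\delta\to0$. Since $0\in\inte I$, the interval $rI$ is a neighbourhood of $I$. The law of $rY_{T_i}$ is thus the sum of a density in $H^1(\R)$ and a finite measure that vanishes near $I$. The density of $\Xi_1+\dots+\Xi_i$ is an approximate identity. By Lemma~\ref{lem:kernel}(1), it tends to zero with its derivative, uniformly away from the origin. The implied densities therefore converge in $H^1(I)$. The call prices converge uniformly, so $\sC^{r,\delta}\to r\sC(\cdot/r)$ in $\sH$. Finally, $r\sC(\cdot/r)\to\sC$ in $\sH$ as $r\downarrow1$.
\end{proof}

\section{Regularity of the potentials}\label{sec:reg}

In this section we show that, at high frequencies, the map from potential to density acts as an elliptic operator of order $-2$. Fix $i$ and $J$, and write $\psi=\psi_i^\star$ and $\nu=\sC_i''$. Let $u,\beta,p$ correspond to $\theta^\star$, for $0<\tau\le\tau_0:=(T_i-T_{i-1})/2$.

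For $s\in\frac12\mathbb Z$, let $\cS^s$ be the class of functions $f(\tau,x,v)$ such that
\[
\sup_v\|\zeta\,\partial_v^jf(\tau,\cdot,v)\|_{H^k}\le C\bigl(1+\tau^{(s-k-\eps)/2}\bigr)
\]
for all $\zeta\in C_c^\infty(J)$, integers $j\ge0$, and reals $k\ge0$, $\eps>0$. The constant may depend on all of these. Clearly $\partial_x\cS^s\subset\cS^{s-1}$ and $\partial_v\cS^s\subset\cS^s$. The product estimate
\[
\|fg\|_{H^k}\le C\|f\|_{H^k}\|g\|_{H^{1/2+\eps}}+C\mathbf 1_{\{k>1/2\}}\|f\|_{H^{1/2+\eps}}\|g\|_{H^k},
\]
applied with $f$ the less regular factor, gives
\begin{equation}\label{eq:prod}
\cS^s\cdot\cS^r\subset\cS^{\min(s,\,r,\,s+r-1/2)} .
\end{equation}

\begin{lemma}[Propagation of regularity]\label{lem:prop}
Let $s\in\frac12\mathbb Z$ with $s\ge-1$, and suppose that $\psi\in H^{s-\eps}_\loc(J)$ for all $\eps>0$. Then
\[
\beta\in\cS^s,\qquad \beta+\kappa\,\partial_vP_\tau\psi\in\cS^{s+1/2},\qquad \bar p:=(1+v^2)p\in\cS^{s+2}.
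\]
\end{lemma}

\begin{proof}
\emph{The drift.} We use \eqref{eq:duhamel}. By Lemma~\ref{lem:kernel}(1), the parts of $\psi$ and of $u_v^2$ supported at a positive distance from $\operatorname{supp}\zeta$ contribute terms that are bounded there with all their space derivatives. The term $P_\tau U$ has the same property. For the remaining parts we use \eqref{eq:Hk}. It shows at once that $P_\tau\psi\in\cS^s$.

By \eqref{eq:bil} and interpolation, $w=\cB(u_v,u_v)\in\cS^{-1/2}$. This settles the case $s=-1$. Suppose that $u_v\in\cS^r$ with $r\ge-1/2$. Then $u_v^2\in\cS^{r-1}$ by \eqref{eq:prod}. In the integral defining $w$, apply \eqref{eq:Hk} with $l=k$ on $[\tau/2,\tau]$, and with $l=\min(k,r+1/2)$ on $[0,\tau/2]$. This gives $w\in\cS^{r+1}$, and hence $u_v\in\cS^{\min(s,r+1)}$. For $s\ge-1/2$ we start from $r=-1/2$ and reach $u_v\in\cS^s$, $w\in\cS^{s+1}$ after finitely many steps.

\emph{An energy estimate.} The coefficients are smooth between maturities, and $(X_t,V_t)$ has all moments. Hence $p(\tau)$ is a Schwartz function, locally uniformly in $\tau\in(0,\tau_0]$. Put $p_{jk}=\tau^{k/2}\partial_v^j\partial_x^k\bar p$ and
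\[
E_m=\sum_{j+k=m}\|p_{jk}\|_{L^2(\R^2)}^2,\qquad G_m=\sum_{j+k=m}\|\nabla p_{jk}\|_{L^2(\R^2)}^2 .
\]
Differentiating the equation for $\bar p$ and integrating against $p_{jk}$ gives
\[
\frac{\mathrm d}{\mathrm dt}E_m+cG_m\le C\tau^{-3/4}\sum_{l\le m}E_l+C\sum_{l<m}G_l .
\]
Indeed, the weight $\tau^{k/2}$ decreases in $t$. The term $\beta\,\partial_vp_{jk}$ is integrated by parts in $v$. The other terms containing $\beta$ have at most $m$ derivatives on $\bar p$, and $\tau^{k/2}|\partial_x^k\partial_v^j\beta|\le C\tau^{-3/4}$. When a $v$-derivative falls on a second-order coefficient, one integration by parts in $x$ bounds the resulting term by $CG_m^{1/2}G_l^{1/2}$ with $l<m$. The first-order terms are absorbed by Young's inequality.

By Gronwall's lemma and induction, $\sup_\tau E_m+\int G_m<\infty$ for all $m$. Sobolev embedding in $v$ and interpolation in $x$ give $\bar p\in\cS^0$.

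\emph{The density.} Suppose that $\bar p\in\cS^r$ with $r\ge0$. Regard $v$ as a parameter. By \eqref{eq:prod} and the Fokker--Planck equation,
\[
(\partial_t-\tfrac12a\,\partial_{xx})(\zeta\bar p)\in\cS^{\min(s,\,r-3/2)} .
\]
The heat semigroup of $\frac12a(v)\partial_{xx}$ and its $v$-derivatives are uniformly bounded on every $H^k$. Integrating from $\tau_0$ down to $\tau$ gives $\bar p\in\cS^{\min(s+2,\,r+1/2)}$. Iteration completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We show that, under the hypothesis of Lemma~\ref{lem:prop}, the equivalence holds for all $m<s+1/2$. This is enough. The hypothesis holds for $s=-1$. If it holds for $s$, and either side of the equivalence holds for some $m\ge s+1/2$, then it holds for $s+1/2$.

Let $k=\lfloor s+1\rfloor$ and $r=s-k\in\{-1,-1/2\}$. Take $\zeta,\tilde\zeta\in C_c^\infty(J)$, with $0\le\tilde\zeta\le1$ and $\tilde\zeta=1$ near $\operatorname{supp}\zeta$. Put
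\[
\phi=\zeta\,\partial_x^k\psi,\qquad q=\zeta\,\partial_x^kp,\qquad \tilde p=\tilde\zeta p+\frac{1-\tilde\zeta}{1+v^2}.
\]
By Lemma~\ref{lem:prop}, $(1+v^2)\tilde p$ is bounded in $C^{1/2-\eps}(\R)$ as a function of $x$, uniformly in $\tau,v$. By Proposition~\ref{prop:dens}, $\tilde p$ is bounded below by a positive constant when $v$ stays in a compact set.

\emph{The principal part of the flux.} We first claim that
\begin{equation}\label{eq:comm}
\sup_v\|\zeta\,\partial_vP_\tau\partial_x^k\psi-\partial_vP_\tau\phi\|_{L^2}\le C\tau^{(r+1-\eps)/2}.
\end{equation}
The contribution of $(1-\tilde\zeta)\partial_x^k\psi$ is smaller than every power of $\tau$. Write $\tilde\zeta\,\partial_x^k\psi=(1-\tau\partial_{xx})f$, so that $\|f\|_{L^2}\le C\tau^{(r-\eps)/2}$. The commutator has the kernel $(\zeta(x)-\zeta(y))\,\E\,\partial_vg^v_\tau(y-x)$. Apply $1-\tau\partial_{yy}$ to this kernel. By Lemma~\ref{lem:kernel}(1), the result is dominated by a convolution kernel of $L^1$ norm at most $C\sqrt\tau$. This proves \eqref{eq:comm}.

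By Leibniz's rule, Lemma~\ref{lem:prop} and \eqref{eq:prod}, we have $\partial_x^k(\beta\bar p)-\bar p\,\partial_x^k\beta\in\cS^{r+1}$. Also $(1+v^2)[L^*,\zeta]\partial_x^kp\in\cS^{r+1}$. Together with \eqref{eq:comm} and the second assertion of Lemma~\ref{lem:prop}, this gives
\begin{equation}\label{eq:q}
q_t=L^*q+\kappa\,\partial_v\bigl(\tilde p\,\partial_vP_\tau\phi\bigr)+\partial_vF_1+F_2,\qquad
\|F_l(\tau,\cdot,v)\|_{L^2}\le\frac{C\tau^{(r+1/2-\eps)/2}}{1+v^2}.
\end{equation}

\emph{Testing at one frequency.} Let $S_\lambda$ be the Littlewood--Paley operators in $x$, with real even symbols supported in $\lambda/2\le|\xi|\le2\lambda$, for large dyadic $\lambda$. For $\eta,\eta'\in L^2(\R)$ with spectrum in this set, define
\[
\mathcal E(\eta,\eta')=\int_0^{\tau_0}\!\iint\tilde p\;\partial_vP_\tau\eta\;\partial_vP_\tau\eta'\dd x\dd v\dd\tau .
\]
For every $v$, the $L^2$ norms of $P_\tau\eta$ and $\partial_vP_\tau\eta$ are at most $Ce^{-c\lambda^2\tau}\|\eta\|_{L^2}$. The H\"older bound on $\tilde p$ shows that $[S_\lambda,\tilde p]$ has norm at most $C\lambda^{-1/2+\eps}/(1+v^2)$ on $L^2(\R)$. Moreover, $\|\partial_vP_\tau\phi\|_{L^2}\le C\tau^{(r-\eps)/2}$.

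Test \eqref{eq:q} with $P_\tau S_\lambda\eta$. The boundary term at $\tau_0$ is exponentially small in $\lambda$. The one at $\tau=0$ is identified by moving $\partial_x^k$ onto the test function and using the continuity of paths. We obtain
\begin{equation}\label{eq:test}
\Bigl|\int\eta\,S_\lambda(\zeta\,\partial_x^k\nu)\dd x+\kappa\,\mathcal E(S_\lambda\phi,\eta)\Bigr|\le C\lambda^{-r-5/2+2\eps}\|\eta\|_{L^2}.
\end{equation}

\emph{Ellipticity.} The same bounds give $|\mathcal E(\eta,\eta')|\le C\lambda^{-2}\|\eta\|_{L^2}\|\eta'\|_{L^2}$. Choose $v_1<v_2$ with $a(v_1)\ne a(v_2)$. As $|\xi|\to\infty$, we have $\chi(t/\xi^2,\xi,v)\to e^{-a(v)t/2}$. By the Cauchy--Schwarz inequality and Fatou's lemma, for large $|\xi|$,
\[
\int_0^{\tau_0}\!\int_{v_1}^{v_2}|\partial_v\chi|^2\dd v\dd\tau
\ge\frac1{v_2-v_1}\int_0^{\tau_0}|\chi(\tau,\xi,v_2)-\chi(\tau,\xi,v_1)|^2\dd\tau\ge c\,\xi^{-2}.
\]
Plancherel's theorem now yields $\mathcal E(\eta,\eta)\ge c\lambda^{-2}\|\eta\|_{L^2}^2$.

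Apply \eqref{eq:test} with $\eta=S_\lambda\phi$, and then with $\eta=S_\lambda(\zeta\,\partial_x^k\nu)$. Each of the two numbers
\[
\|S_\lambda(\zeta\,\partial_x^k\psi)\|_{L^2},\qquad\lambda^2\|S_\lambda(\zeta\,\partial_x^k\nu)\|_{L^2}
\]
is at most $C$ times the other plus $C\lambda^{-r-1/2+2\eps}$. Multiply by $\lambda^{m-k}$. For $m<s+1/2$ and small $\eps$, the errors are square summable over dyadic $\lambda$. This proves the equivalence.
\end{proof}

\section{Convergence of the algorithms}\label{sec:alg}

In this section we fix $\sC\in\cO$ and write $D=D_\sC$. By \eqref{eq:D}, the entropy error equals the duality gap:
\begin{equation}\label{eq:gap}
H(Q^\star\mid Q_\theta)=D(\theta^\star)-D(\theta).
\end{equation}

\subsection{The Sinkhorn iteration}

Let $N=1$. Denote by $\nu_\theta$ the law of $X_T$ under $Q_\theta$, put $\nu=\nu_{\theta^\star}$, and let $\|\cdot\|_\cA$ be the norm of $L^2(\nu)$. Two integrations by parts give
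\begin{equation}\label{eq:price}
\int\eta\dd(\nu_\theta-\nu_{\theta'})=\langle\eta'',\Gamma\theta-\Gamma\theta'\rangle,\qquad
|\langle\eta'',f\rangle|\le C\|\eta\|_\cA\|f\|_{H^2(I)},\qquad\eta\in\cA .
\end{equation}
For $\theta$ in a bounded set, the densities $\nu_\theta$ are uniformly bounded on $I$, uniformly positive on compact sets, and uniformly sub-Gaussian. Recall that $\cA$ is two-dimensional on each half-line outside $I$. The norms of $L^2(e^{-\varphi}\nu_\theta)$ are therefore uniformly equivalent on $\cA$, as long as $|\varphi|\le C(1+|x|)$. Moreover, for each fixed $A$,
\begin{equation}\label{eq:forms}
\int|\eta\eta'|\,e^{A|x|}\dd|\nu_\theta-\nu_{\theta'}|\le C\|\eta\|_\cA\|\eta'\|_\cA\|\theta-\theta'\|,\qquad\eta,\eta'\in\cA .
\end{equation}
On $I$ this follows from the Lipschitz continuity of $\Gamma$. Outside $I$ it follows from \eqref{eq:stab} and the inequality
\begin{equation}\label{eq:cs}
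\Bigl(\int|g|\dd|\nu_\theta-\nu_{\theta'}|\Bigr)^2\le\bigl(H(Q_\theta\mid Q_{\theta'})+H(Q_{\theta'}\mid Q_\theta)\bigr)\int g^2\dd\frac{\nu_\theta+\nu_{\theta'}}2 .
\end{equation}
The latter combines the Cauchy--Schwarz inequality, data processing, and $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$.

\begin{proof}[Proof of Theorem~\ref{thm:sink}(1)]
\emph{Well-posedness.} Step 2 is equivalent to
\begin{equation}\label{eq:step}
\int\eta\,e^{-\varphi^n}\dd\nu^n=\int\eta\dd\nu\qquad\text{for all }\eta\in\cA .
\end{equation}
On $I$ this means $\varphi^n=\log(\nu^n/\nu)$. On a half-line $J$ of $\R\setminus I$, it means that $\varphi^n$ minimizes the strictly convex function
\[
\ell\longmapsto\int_Je^{-\ell}\dd\nu^n+\nu(J)\,\ell(\bar x)
\]
over affine $\ell$, where $\bar x$ is the barycenter of $\nu$ on $J$. The value at $\ell=0$ is at most one. The lower bound on $\nu^n$ near $\bar x$ shows that the first term is at least $c\exp(-\ell(\bar x)+c|\ell'|)$. So the minimizer exists and is unique. Furthermore $|\varphi^n|\le C(1+|x|)$, with $C$ depending only on bounds for $\|\theta^n\|$ and $\|\theta^\star\|$.

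\emph{Monotonicity.} By \eqref{eq:D}, \eqref{eq:price} and the Gibbs variational inequality,
\begin{align}
D(\theta^{n+1})-D(\theta^n)&=H(Q^{n+1}\mid Q^n)+\int\varphi^n\dd(\nu^{n+1}-\nu)\notag\\
&\ge-\int\varphi^n\dd\nu=\int(\varphi^n)^2\int_0^1se^{-s\varphi^n}\dd s\dd\nu^n .\label{eq:mono}
\end{align}
The last equality uses \eqref{eq:step} with $\eta=1$ and $\eta=\varphi^n$. Thus $D(\theta^n)$ increases, and $(\theta^n)$ is bounded by Proposition~\ref{prop:coer}. The right side of \eqref{eq:mono} is then at least $ce_n^2$, where $e_n=\|\varphi^n\|_\cA$. Hence $\sum e_n^2<\infty$.

\emph{Convergence.} By \eqref{eq:price} and \eqref{eq:step},
\[
|\langle\eta'',\Gamma\theta^n-\sC\rangle|=\Bigl|\int\eta\,(1-e^{-\varphi^n})\dd\nu^n\Bigr|\le Ce_n\|\eta\|_\cA .
\]
The elements $\eta''$ are dense in $\sH'$, and $\Gamma\theta^n$ is bounded. So $\Gamma\theta^n\to\sC$ weakly in $\sH$. Put $s_n=\sum_{j<n}e_j$. Taking $\eta=\sum_{j<n}\varphi^j$ above and using \eqref{eq:sym}, we obtain
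\[
H(Q^\star\mid Q^n)\le\langle\theta^\star-\theta^n,\Gamma\theta^n-\sC\rangle\le o(1)+Ce_ns_n .
\]
Square summability gives $s_n^2=o(n)$, while $s_{n+1}^2-s_n^2\ge2e_ns_n$. Therefore $\liminf e_ns_n=0$. The error decreases by \eqref{eq:gap}, so it tends to zero.
\end{proof}

For the second part we compare two runs of the algorithm. Their distance grows at most linearly, at a speed governed by the $H^2$ distance of the data. The distance between their limits is governed by the $H^3$ distance.

\begin{proof}[Proof of Theorem~\ref{thm:sink}(2)]
For an integer $M\ge2$, put $\alpha=1-1/M$. Let $E_M$ be the set of $\sC\in\cO\cap C^\infty(I)$ such that
\[
\|\theta^\star\|\le M,\qquad\|\theta^n-\theta^\star\|\le M\alpha^n\quad\text{for all }n .
\]
By \eqref{eq:stab}, every smooth datum with exponential convergence belongs to some $E_M$. We show that $E_M$ is nowhere dense. Constants below are uniform on $E_M$. For data in $E_M$,
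\begin{equation}\label{eq:small}
|\varphi^n|\le C\alpha^n(1+|x|).
\end{equation}
On $I$ this follows from $\|\Gamma\theta^n-\sC\|_\sH\le C\alpha^n$. Outside $I$ it follows from $e_n^2\le CH(Q^\star\mid Q^n)$.

Take $\sC,\tilde\sC\in E_M$ with $\|\sC-\tilde\sC\|_{H^3}<\delta$, where $\delta$ will be small. Tildes refer to the second datum. Put
\[
\eps=\|\sC-\tilde\sC\|_{H^2},\qquad\eta^n=\sum_{j<n}(\varphi^j-\tilde\varphi^j),
\]
so that $\theta^n-\tilde\theta^n=(\eta^n)''$. Define $g^n\in\cA$ by $\int\eta g^n\dd\nu=\int\eta\dd(\nu^n-\tilde\nu^n)$ for all $\eta\in\cA$. By \eqref{eq:forms}, $\|g^n\|_\cA\le C\|\eta^n\|_\cA$.

\emph{Linearization of Step 2.} Subtract the two versions of \eqref{eq:step}. With $w=\int_0^1e^{-s\varphi^n-(1-s)\tilde\varphi^n}\dd s$, we find
\[
\int\eta\,(\varphi^n-\tilde\varphi^n)\,w\dd\nu^n
=\int\eta g^n\dd\nu+\int\eta\,(e^{-\tilde\varphi^n}-1)\dd(\nu^n-\tilde\nu^n)-\int\eta\dd(\nu-\tilde\nu).
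\]
By \eqref{eq:price}, \eqref{eq:forms} and \eqref{eq:small}, the last two terms are at most $C\|\eta\|_\cA(\alpha^n\|\eta^n\|_\cA+\eps)$ in absolute value. On $\cA$, the inner product of $L^2(w\nu^n)$ is uniformly coercive, and differs from that of $L^2(\nu)$ by $O(\alpha^n)$. The first fact gives $\|\varphi^n-\tilde\varphi^n\|_\cA\le C(\|\eta^n\|_\cA+\eps)$. The second then gives
\[
\|\varphi^n-\tilde\varphi^n-g^n\|_\cA\le C\bigl(\alpha^n\|\eta^n\|_\cA+\eps\bigr).
\]

\emph{The linearized step does not expand.} By \eqref{eq:sym} and \eqref{eq:price},
\[
j_n:=H(Q^n\mid\tilde Q^n)+H(\tilde Q^n\mid Q^n)=-\int\eta^ng^n\dd\nu .
\]
Choose $\delta$ small and $n_0$ large, in terms of $M$. For $n\ge n_0$, both $\theta^n$ and $\tilde\theta^n$ are close to $\theta^\star$, and \eqref{eq:forms} gives $\frac12\int(g^n)^2\dd(\nu^n+\tilde\nu^n)\le2\|g^n\|_\cA^2$. Since $\|g^n\|_\cA^2=\int g^n\dd(\nu^n-\tilde\nu^n)$, the inequality \eqref{eq:cs} yields $\|g^n\|_\cA^2\le2j_n$. Hence
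\[
\|\eta^n+g^n\|_\cA^2=\|\eta^n\|_\cA^2-2j_n+\|g^n\|_\cA^2\le\|\eta^n\|_\cA^2 .
\]
Enlarging $C$ to cover $n<n_0$, we obtain $\|\eta^{n+1}\|_\cA\le(1+C\alpha^n)\|\eta^n\|_\cA+C\eps$ for all $n$. As $\eta^0=0$, it follows that $\|\eta^n\|_\cA\le Cn\eps$. Therefore
\begin{equation}\label{eq:imposs}
\|\sC-\tilde\sC\|_{H^3}\le C\|\theta^\star-\tilde\theta^\star\|\le C\bigl(n\|\sC-\tilde\sC\|_{H^2}+\alpha^n\bigr),\qquad n\ge0 .
\end{equation}

\emph{Conclusion.} The inequality between the two ends of \eqref{eq:imposs} extends to pairs in the closure of $E_M$ in $C^\infty(I)$, at $H^3$ distance less than $\delta$. Suppose that this closure has an interior point $\sC$. Then, for some $s\ge4$, it contains $K\mapsto\sC(K)+k^{-s}\sin(kK)$ for all large $k$. With $n=\lceil\sqrt k\rceil$ we get $k^{3-s}\le C(k^{5/2-s}+\alpha^{\sqrt k})$, which is false for large $k$.
\end{proof}

\subsection{Exponential convergence}

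In the norm of $\sH'$, Theorem~\ref{thm:stab} makes the dual problem smooth and strongly concave on bounded sets. The usual argument for gradient ascent then applies.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By Proposition~\ref{prop:coer}, the set $\{D\ge0\}$ lies in a ball of some radius $M$. Let $c_1\le C_1$ be the constants of \eqref{eq:stab} for the radius $M+1$. Choose $\gamma_0\le1/(4C_1)$ so that $\gamma_0\|\Gamma\theta-\sC\|_\sH\le1$ on $\{D\ge0\}$. Put $g^n=\Gamma\theta^n-\sC$. If $D(\theta^n)\ge0$, then $\|\theta^{n+1}\|\le M+1$, and \eqref{eq:D} gives
\[
D(\theta^{n+1})\ge D(\theta^n)+(\gamma-C_1\gamma^2)\|g^n\|_\sH^2\ge D(\theta^n)+\tfrac\gamma2\|g^n\|_\sH^2 .
\]
All iterates thus remain in $\{D\ge0\}$. A second use of \eqref{eq:D} gives
\[
D(\theta^\star)-D(\theta^n)\le\|g^n\|_\sH\|\theta^\star-\theta^n\|-c_1\|\theta^\star-\theta^n\|^2\le\frac{\|g^n\|_\sH^2}{4c_1}.
\]
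By \eqref{eq:gap}, $H(Q^\star\mid Q_{\theta^{n+1}})\le(1-2c_1\gamma)H(Q^\star\mid Q_{\theta^n})$. The remaining assertions follow from Theorem~\ref{thm:stab}.
\end{proof}

\appendix
\section{Auxiliary results}

Let $(X^v,V^v)$ solve \eqref{eq:sde} from $(0,v)$. The process $V^v$ is driven by the Brownian motion $Z=\rho W+\sqrt\kappa B$. Given $Z$, the variable $X^v_\tau$ is Gaussian with mean $M=\rho\int_0^\tau\sigma(V^v)\dd Z$ and variance $\kappa A$, where $A=\int_0^\tau a(V^v)\dd s$. Let $g^v_\tau$ be this random Gaussian density. Then
\begin{equation}\label{eq:kernel}
P_\tau f(x,v)=\E\int g^v_\tau(y)\,f(x+y,V^v_\tau)\dd y .
\end{equation}
On functions of $x$ alone, $P_\tau$ is the Fourier multiplier $\chi(\tau,\xi,v)=\E e^{i\xi X^v_\tau}$.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
Let $0<\tau\le T$. The derivatives $\partial_v^jV^v_\tau$, $j\ge1$, are bounded by constants, and the following hold uniformly in $v$.
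\begin{enumerate}
\item For integers $j,k,l\ge0$ and $1\le r\le\infty$,
\[
\E\bigl\||y|^l\partial_y^k\partial_v^jg^v_\tau\bigr\|_{L^r}\le C\tau^{(l-k-1+1/r)/2}.
\]
\item We have $|\chi|\le e^{-c\xi^2\tau}$, and $|\partial_v^j\chi|\le C\xi^2\tau e^{-c\xi^2\tau}$ for $j\ge1$. For real $l\le k$,
\begin{equation}\label{eq:Hk}
\|\partial_v^jP_\tau f(\cdot,v)\|_{H^k}\le C\tau^{-(k-l)/2}\max_{j'\le j}\ \sup_{v'}\|\partial_v^{j'}f(\cdot,v')\|_{H^l}.
\end{equation}
\item The derivatives of $P_\tau f$ of orders $1$ to $m$ are bounded by a constant times the largest supremum norm of those of $f$. For fixed $\tau$, the function $(K,v)\mapsto\E(X^v_\tau-K)^+$ is at most $C(1+|K|)$ and has bounded derivatives of all positive orders.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_vV^v_\tau=\exp\int_0^\tau b'(V^v)\dd s$, and the higher derivatives are bounded by induction. Hence $A\ge\sigma_-^2\tau$ and $|\partial_v^jA|\le C\tau$. The variables $\tau^{-1/2}\partial_v^jM$ are centred and have bounded moments of all orders. The function $\tau^{k/2}\partial_y^k\partial_v^jg^v_\tau$ equals $g^v_\tau$ times a polynomial in $(y-M)/\sqrt\tau$, whose coefficients have bounded moments. This proves (1).

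The Fourier multiplier of $g^v_\tau$ is $e^z$, with $z=i\xi M-\kappa\xi^2A/2$. Each $\partial_v^je^z$ is bounded by $e^{-c\xi^2\tau}$ times a random variable that does not depend on $\xi$ and has bounded moments. With \eqref{eq:kernel}, this proves \eqref{eq:Hk}. It also proves the bound on $\partial_v^j\chi$ for $\xi^2\tau\ge1$. For $\xi^2\tau\le1$, the derivative $\partial_v^je^z$ is the sum of $\partial_v^jz$, of $(e^z-1)\partial_v^jz$, and of terms containing at least two derivatives of $z$. Each has expectation $O(\xi^2\tau)$, because $\E\,\partial_v^jM=0$.

For (3), differentiate $\E f(x+X^v_\tau,V^v_\tau)$ and use the moments of $\partial_v^jX^v_\tau$. The claim on call prices follows from (1). For their pure $v$-derivatives, first subtract $(-K)^+$ from the payoff $(y-K)^+$.
\end{proof}

We have used the following classical results.

\begin{enumerate}
\item[(F1)] If $b_1,f\in C_b^\infty(\R^2)$, the problem $w_\tau=Lw+b_1w_v-\frac\kappa2w_v^2+f$, $w(0)=0$, has a unique solution in $C_b^\infty([0,T]\times\R^2)$. See \cite[Chapter V, Theorem 8.1]{LSU}, together with the Schauder estimates of \cite[Chapter IV]{LSU}.

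\item[(F2)] Let $w$ be a classical solution of $w_\tau=\sum a_{jk}\partial_{jk}w+F(\tau,z,\nabla w)$ on a unit parabolic cylinder. Suppose that $(a_{jk})$ is uniformly elliptic and bounded in $C^1$, and that $|F(\tau,z,q)|\le C(1+|q|^2)$. Then $\nabla w$ is bounded on each smaller cylinder, in terms of these constants and $\sup|w|$. See \cite[Chapter V, Theorem 3.1]{LSU}.

\item[(F3)] Consider a linear equation with the same principal part, bounded lower-order coefficients and source $f\in L^p$, $1<p<\infty$. On each smaller cylinder, $\|w\|_{W^{2,1}_p}\le C(\|w\|_{L^p}+\|f\|_{L^p})$. For $p>4$ this norm bounds $\sup|w|+\sup|\nabla w|$. See \cite[Chapters II and IV]{LSU}.

\item[(F4)] On a bounded time interval, the transition density of $L+\beta\partial_v$ with bounded $\beta$ has two-sided Gaussian bounds. They depend on $\beta$ only through $\sup|\beta|$. See \cite{Aronson}.

\item[(F5)] Let $\tilde a\ge0$ be bounded and measurable. Every weakly continuous flow of probability measures that solves $\partial_tq=\frac12\partial_{xx}(\tilde aq)$ is the flow of marginals of a solution of the martingale problem for $\frac12\tilde a\,\partial_{xx}$. See \cite[Theorem 2.6]{Figalli}.
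\end{enumerate}

\end{document}
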